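# CONTROLLING A HEMIVARIATIONAL INEQUALITY BY ITS SUPERPOTENTIAL: MONOTONE TRANSPORT WITH PRESCRIBED CURL

Claude

*Autonomous unpublished manuscript*

*Abstract.* We consider a hemivariational inequality with a monotone operator and a skew-symmetric bifunction on a convex body $K\subset\mathbb R^n$. We ask which responses to a random load can be obtained by choosing the superpotential, among those that keep the inequality monotone. In every dimension, if the load has a density, the law of the state determines the load-to-state map almost surely. In the plane, suppose that the bifunction is differentiable and that the load is uniform on a compact set $U$ of positive area. Then a law $\mu$ with support $K$ can be obtained if and only if $4|U|\mu\ge\omega^2\,dx$ on $K$, where $\omega$ is the curl of the monotone part. The underlying result extends Brenier's theorem for uniform planar targets. The monotone maps with values in $U$ that carry a density $\rho$ to the uniform law on $U$ are parametrized by their curls, and these are exactly the functions with $\omega^2\le4|U|\rho$.

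2020 *Mathematics Subject Classification:* 47J20; 47H05; 49J40; 49Q22

*Keywords:* hemivariational inequality, superpotential, monotone operator, prescribed curl, optimal transport

## 1. INTRODUCTION

Hemivariational inequalities describe equilibria in which some forces derive from a nonsmooth, nonconvex superpotential [18]. Long and Zeng [12] studied a class built from a monotone operator $A$, a skew-symmetric bifunction $f$ and a locally Lipschitz superpotential $J$, with a control acting on the load and on the constraint set. They treated solvability and the zero duality gap property for the associated optimal control problem. There $J$ is given and the load is chosen. Inverse problems for related inequalities, in which parameters are recovered from an observed state, are considered in [16].

In this work, the loads are given and $J$ is chosen. Which states can be reached, and how can they be distributed when the load is random? Does their distribution identify $J$, without any record of which load produced which state? We work in $\mathbb R^n$ with a fixed convex body $K$ as constraint set. We admit exactly those $J$ for which the inequality, on each closed convex subset of $K$, has a unique solution for almost every load. This turns out to be a monotonicity condition, and it includes the usual smallness condition [15].

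When $A=0$ and $f=0$, these questions are answered by the theorem of Brenier [3] and McCann [13]. In general, $A$ and $f$ have a curl that no choice of $J$ can change. The state then need not minimize any energy, and cyclical monotonicity is not available. Our answers are the following.

* In every dimension, if the load has a density, the law of the state determines the load-to-state map almost surely. If this law has full support, it determines $J$ on $K$ up to a constant (Theorem 3).
* Let $n=2$, let $f(u,\cdot)$ be differentiable at $u$ for all $u$, and let $\omega$ be the curl of the monotone part. A nonempty compact set $U$ of loads can be made to reach all of $K$ if and only if $\int_K\omega^2\,dx\le4|U|$. The shape of $U$ plays no role (Corollary 1).
* In the same setting, let $|U|>0$ and let the load be uniform on $U$. The laws obtainable while all of $K$ is reached are exactly those that dominate $\omega^2dx/(4|U|)$ (Theorem 5). For nonuniform loads with a bounded, compactly supported density we prove only a sufficient condition (Theorem 4).

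These statements come from an existence theorem and a uniqueness theorem for monotone transport with prescribed curl, which we have not found in the literature. The closest results known to us, apart from [3, 13], concern smooth solutions with Dirichlet data. Gruber [10] proved that a planar immersion is determined by its curl, Jacobian and boundary values. Ngoan and Chung [17] studied Monge–Ampère type equations with a small skew-symmetric term. We need neither smoothness nor a small curl, and for uniform planar targets we find the exact range of curls. Bounded planar fields with a given curl in $L^2$ exist by Bourgain and Brezis [2]. Corollary 3 shows that they can be taken monotone, and determines the compact sets in which they can take values.

Several tools are borrowed. The necessary conditions follow directly from the fine properties of monotone maps in Alberti and Ambrosio [1]. Duality between monotone maps and positive tensors appears in [4]. Lemma 3 is a sharp nonsymmetric form of Serre's determinant inequality [20] in the plane, and nonsymmetric planar estimates of this kind were proved by Guerra, Raiţă and Schrecker [11]. The idea of adding tensors carried by lines is taken from Serre [21].

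Section 2 fixes the setting. Section 3 contains the two theorems on monotone couplings, and Section 4 applies them to the inequality. Consequences and limitations are collected in Section 5.

## 2. PRELIMINARIES

We write $|Z|$ for the Lebesgue measure of a set $Z$. A convex body is a compact convex set with nonempty interior. The support function and the normal cone of a convex set $C$ are $h_C$ and $N_C$. For matrices, $\operatorname{sym}M=\frac12(M+M^T)$ and $M:N=\sum M_{ij}N_{ij}$, and the divergence is taken row by row. The image of a measure $\mu$ under a map $a$ is $a_\#\mu$. A coupling of $\mu$ and $\nu$ is a measure with first marginal $\mu$ and second marginal $\nu$. It is *carried by* an operator $T$ if it is concentrated on the graph of $T$. If $U$ is compact and $|U|>0$, then $\nu_U$ is the uniform probability measure on $U$.

In the plane, $R$ is the rotation by $\pi/2$ and $\operatorname{curl}a=\partial_1a_2-\partial_2a_1$. For symmetric $\sigma$ and real $\phi$ we have
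$$Da=\operatorname{sym}Da+\tfrac12(\operatorname{curl}a)R,\qquad \det(\sigma+\phi R)=\det\sigma+\phi^2. \tag{2.1}$$

**Definition 1.** A *monotone field* on an open convex set $\Omega\subset\mathbb R^n$ is a map that agrees a.e. on $\Omega$ with a selection of a maximal monotone operator whose domain contains $\Omega$. If $\Omega=\mathbb R^n$, this operator is unique and is denoted by $T_a$.

**Proposition 1** ([1, 14], [19, Chapter 12]). *Let $T$ be maximal monotone in $\mathbb R^n$, let $\Omega$ be the interior of its domain, and let $a$ be a Borel selection of $T$ on $\Omega$.*

(a) *$T$ has a closed graph and convex values, and $T^{-1}$ is maximal monotone. The set $\Omega$ is convex, $\operatorname{dom}T\setminus\Omega$ is null, and $T$ is locally bounded on $\Omega$.*

(b) *There is a Borel set $D$ of full measure in $\Omega$ on which $T$ is single-valued and every selection of $T$ is differentiable, with derivative $\nabla a$.*

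(c) *$a\in BV_{\rm loc}(\Omega)$, $\operatorname{sym}Da\ge0$, and $\nabla a$ is the density of the absolutely continuous part of $Da$. Conversely, a bounded map on $\mathbb R^n$ with $\operatorname{sym}Da\ge0$ in distributions is a monotone field.*

(d) *The monotone fields on $\mathbb R^n$ with values in a fixed convex body form a compact convex subset of $L^1_{\rm loc}$.*

(e) *If $\Omega=\mathbb R^n$ and $\langle\xi-a(y),x-y\rangle\ge0$ for a.e. $y$, then $\xi\in T(x)$.*

**Lemma 1.** *In Proposition 1, let $n=2$ and $D_+=\{x\in D:\det\nabla a(x)>0\}$. Then $T^{-1}(a(x))=\{x\}$ for $x\in D_+$. Moreover, $\operatorname{curl}a\in L^2_{\rm loc}(\Omega)$, and for every Borel set $Z\subset\Omega$,*
$$\frac14\int_Z(\operatorname{curl}a)^2\,dx\le\int_Z\det\nabla a\,dx=|a(Z\cap D_+)|. \tag{2.2}$$

*Proof.* If $x\in D_+$ and $a(x)\in T(x')$, the convex set $T^{-1}(a(x))$ contains $[x,x']$. Hence $\nabla a(x)(x'-x)=0$, and so $x'=x$. The set $D_+$ is a countable union of pieces on which $a$ is Lipschitz, so the area formula [8] gives the equality in (2.2).

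Let $B\Subset\Omega$ be a disc and let $a_\delta$ be a mollification of $a$. The map $x\mapsto a_\delta(x)+\varepsilon x$ is injective on $B$. Applying the area formula to it, letting $\varepsilon\to0$ and using (2.1), we get
$$\frac14\int_B(\operatorname{curl}a_\delta)^2\,dx\le\int_B\det Da_\delta\,dx\le\pi\sup_B|a_\delta|^2.$$
Thus $\operatorname{curl}a\in L^2_{\rm loc}$, and it equals the pointwise curl a.e. The inequality in (2.2) now follows from (2.1). □

For a locally Lipschitz $J:\mathbb R^n\to\mathbb R$, we denote by $J^\circ$ and $\partial J$ Clarke's directional derivative and generalized gradient [5]. We use two facts from [5].

* *Gradient formula.* $\partial J(u)$ is the convex hull of the limits of $\nabla J(z_k)$ as $z_k\to u$ outside any prescribed null set.
* *Mean value theorem.* If $u\ne v$, then $J(v)-J(u)\in\langle\partial J(z),v-u\rangle$ for some $z$ in the open segment from $u$ to $v$.

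We now describe the problem. The hypotheses on the data are the following.

$(H_K)$: $K\subset\mathbb R^n$ is a convex body.

$(H_A)$: $A:\mathbb R^n\to\mathbb R^n$ is hemicontinuous and monotone, and hence continuous.

$(H_f)$: $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ satisfies $f(u,v)+f(v,u)=0$, and $f(u,\cdot)$ is convex for every $u$.

Given a locally Lipschitz $J$ and a load $w\in\mathbb R^n$, let $S_J(w)$ be the set of all $u\in K$ such that
$$\langle Au-w,v-u\rangle+f(u,v)+J^\circ(u;v-u)\ge0,\qquad\forall v\in K. \tag{2.3}$$
This is inequality (2.2) of [12] in $\mathbb R^n$, with $\gamma=I$, $B=-I$ and $K(w)\equiv K$. We put $S_J(U)=\bigcup_{w\in U}S_J(w)$ and
$$F(u)=Au+\partial f(u,\cdot)(u),\qquad T_J=F+\partial J+N_K .$$
The left side of (2.3) is a finite convex function of $v$ that vanishes at $u$. Hence $S_J=T_J^{-1}$.

Skew-symmetry makes $u\mapsto\partial f(u,\cdot)(u)$ monotone. Its graph is closed, because the concave functions $f(\cdot,v)$ are continuous. Thus $F$ is monotone and upper semicontinuous with nonempty compact convex values, and so it is maximal monotone. When $n=2$ we set
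$$\omega=\operatorname{curl}F,$$
which belongs to $L^2(K)$ by Lemma 1.

**Definition 2.** A locally Lipschitz function $J:\mathbb R^n\to\mathbb R$ is *admissible* if $F+\partial J$ is monotone on $K$.

**Lemma 2.** *Assume $(H_K),(H_A),(H_f)$. Then $J$ is admissible if and only if, for every nonempty closed convex $K'\subset K$, inequality (2.3) on $K'$ has exactly one solution for a.e. $w$. In this case $T_J$ is maximal monotone, with domain $K$ and range $\mathbb R^n$.*

*Proof.* Let $J$ be admissible. By Kakutani's theorem, (2.3) on $K'$ is solvable for every $w$, also with $A+I$ in place of $A$. By Minty's theorem, $F+\partial J+N_{K'}$ is therefore maximal monotone, and it is onto. Its inverse is single-valued a.e. by Proposition 1(b).

Conversely, suppose that $u_i\in K$, $\eta_i\in(F+\partial J)(u_i)$ and $\langle\eta_1-\eta_0,e\rangle<0$, where $e=u_1-u_0$. On $K'=[u_0,u_1]$, both endpoints are solutions whenever $\langle\eta_1,e\rangle<\langle w,e\rangle<\langle\eta_0,e\rangle$. These loads form a set of positive measure. □

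For admissible $J$ and a probability measure $\nu\ll dx$, the law $(S_J)_\#\nu$ of the state is thus well defined.

## 3. EXISTENCE AND UNIQUENESS OF MONOTONE COUPLINGS

We first construct planar monotone fields with prescribed curl by duality. The estimate that we need is the following.

**Lemma 3.** *Let $C\subset\mathbb R^2$ be a convex body, and let $M\in C_c^\infty(\mathbb R^2;\mathbb R^{2\times2})$ satisfy $\operatorname{sym}M\ge0$. Then*
$$2\Big(|C|\int\det M\,dx\Big)^{1/2}\le\int h_C(-\operatorname{div}M)\,dx. \tag{3.1}$$

*Proof.* Put $m=-\operatorname{div}M$, and $e=m/|m|$ where $m\ne0$. Let $\eta\ge0$ be a mollifier supported in $B_\delta$, and define
$$k_y(x)=\int_0^\infty\eta(x-y-se(y))\,ds,\qquad \tau(x)=\int_{\{m\ne0\}}m(y)\otimes e(y)\,k_y(x)\,dy .$$
The field $\tau$ is smooth, symmetric and positive semidefinite. Since $\langle e(y),\nabla k_y(x)\rangle=\eta(x-y)$, we have $\operatorname{div}\tau=m*\eta$. Therefore $N=M*\eta+\tau$ is divergence free, and $N=\operatorname{cof}Db$ for a smooth map $b:\mathbb R^2\to\mathbb R^2$. As $Db=R^TNR$, we have $\operatorname{sym}Db\ge0$. By (2.1),
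$$\det Db=\det N\ge\det(M*\eta)\ge0 .$$

Choose $r$ with $\operatorname{supp}M+\overline B_\delta\subset B_r$, and let $\mathbf n$ denote outer unit normals. We use the Wulff inequality [9]: every smooth bounded planar domain $Q$ satisfies
$$2(|C||Q|)^{1/2}\le\int_{\partial Q}h_C(\mathbf n)\,ds.$$
For $\varepsilon>0$, the map $b+\varepsilon I$ is an orientation preserving diffeomorphism. Let $Q$ be the image of $B_r$ under it. The normal length element of $\partial Q$ is $(N+\varepsilon I)\mathbf n\,ds$, computed on $\partial B_r$, where $N=\tau$. Letting $\varepsilon\to0$, we obtain
$$2\Big(|C|\int\det(M*\eta)\,dx\Big)^{1/2}\le\int_{\partial B_r}h_C(\tau\mathbf n)\,ds. \tag{3.2}$$

If $x\in\partial B_r$ and $k_y(x)\ne0$, then $x-se(y)\in B_r$ for some $s>0$. Hence $\langle e(y),\mathbf n(x)\rangle>0$. The sublinearity of $h_C$ now gives
$$h_C(\tau\mathbf n)(x)\le\int_{\{m\ne0\}} h_C(m(y))\,k_y(x)\langle e(y),\mathbf n(x)\rangle\,dy .$$
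By the divergence theorem, $\int_{\partial B_r}k_y\langle e(y),\mathbf n\rangle\,ds=1$. So the right side of (3.2) is at most $\int h_C(m)\,dy$. Letting $\delta\to0$ proves (3.1). □

In Lemma 4 and Theorem 1, $\omega$ is an arbitrary function in $L^2(\mathbb R^2)$.

**Lemma 4.** *Let $C\subset\mathbb R^2$ be a convex body, and let $\theta\ge0$ be such that $\rho=\theta+\omega^2/4$ has integral $|C|$. Let $\Phi(\theta)$ be the set of measurable maps $a:\mathbb R^2\to C$ such that*
$$-\int\langle a,\operatorname{div}(\sigma+\phi R)\rangle\,dx\ge\int\big(\phi\,\omega+2\sqrt{\theta\det\sigma}\big)\,dx \tag{3.3}$$
*for all smooth, compactly supported $\phi$ and $\sigma$, with $\sigma$ symmetric and positive semidefinite. Then $\Phi(\theta)$ is nonempty and convex. Every $a\in\Phi(\theta)$ is a monotone field with $\operatorname{curl}a=\omega$ and $a_\#(\rho\,dx)=dx|_C$.*

*Proof.* Convexity is clear. Write $M=\sigma+\phi R$, and let $\Lambda(a,M)$ be the left side of (3.3) minus the right side. The maps with values in $C$ form a weak* compact convex subset of $L^\infty$, on which $\Lambda(\cdot,M)$ is affine and continuous. The function $\Lambda(a,\cdot)$ is convex, because $\sqrt{\det\sigma}$ is concave. By (2.1), the Cauchy–Schwarz inequality and Lemma 3,
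$$\int\big(\phi\,\omega+2\sqrt{\theta\det\sigma}\big)\le2\int\sqrt{\rho\det M}\le2\Big(|C|\int\det M\Big)^{1/2}\le\int h_C(-\operatorname{div}M).$$
This says that $\max_a\Lambda(a,M)\ge0$ for every $M$. Fan's minimax theorem [7] gives a single $a$ with $\Lambda(a,M)\ge0$ for all $M$. Thus $\Phi(\theta)\ne\varnothing$.

Let $a\in\Phi(\theta)$. Taking $\sigma=0$ and both signs of $\phi$ gives $\operatorname{curl}a=\omega$. Taking $\phi=0$ gives
$$P:Da\ge2\sqrt{\theta\det P}\,dx$$
for every constant symmetric matrix $P\ge0$. Hence $a$ is a monotone field. Passing to absolutely continuous parts, for a countable dense set of $P$, we get $P:\nabla a\ge2\sqrt{\theta\det P}$ a.e. For symmetric $\Sigma\ge0$, the infimum of $P:\Sigma$ over $P>0$ with $\det P=1$ is $2\sqrt{\det\Sigma}$. Therefore $\det(\operatorname{sym}\nabla a)\ge\theta$, that is, $\det\nabla a\ge\rho$ a.e. By Lemma 1,
$$|C|\ge|a(D_+)|=\int\det\nabla a\,dx\ge\int\rho\,dx=|C| .$$
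Thus $\det\nabla a=\rho$ a.e., and $a(D_+)$ has full measure in $C$. Applying the equality in (2.2) to preimages of Borel sets gives $a_\#(\rho\,dx)=dx|_C$. □

A fixed point argument removes the convexity and the uniformity of the target.

**Theorem 1.** *Let $\mu,\nu$ be probability measures on $\mathbb R^2$, with $\nu$ compactly supported. Suppose that, for some $L>0$,*
$$\nu\le L\,dx,\qquad \mu\ge\frac L4\,\omega^2\,dx .$$
*Then there is a monotone field $a$ on $\mathbb R^2$ such that $\operatorname{curl}a=\omega$, $a(x)\in\operatorname{supp}\nu$ a.e., and $T_a$ carries a coupling of $\mu$ and $\nu$.*

*Proof.* Divide both measures by $L$. They then have mass $m=1/L$, with $\nu=g\,dx$, $0\le g\le1$ and $\mu\ge\frac14\omega^2dx$. Let $C$ be a closed disc whose interior contains $\operatorname{supp}\nu$. Then $\frac14\int\omega^2\le m<|C|$. Let $\mathcal M$ be the set of monotone fields on $\mathbb R^2$ with values in $C$.

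(i) We first treat the case where $\mu=\rho\,dx$ and the target is $g\,dx|_C$, of mass $m$, with $g$ continuous and $0<g<1$ on $C$. For $a\in\mathcal M$, put
$$q_a=\frac{\rho}{g(a)}-\frac{\omega^2}4,\qquad \lambda_a=\frac{|C|-\frac14\int\omega^2\,dx}{\int q_a\,dx}.$$
Then $q_a\ge(1/\max g-1)\rho$, so $q_a$ is nonnegative with positive integral. By dominated convergence, $a\mapsto\lambda_aq_a$ is continuous from $\mathcal M$ into $L^1(\mathbb R^2)$.

By Lemma 4, the map $a\mapsto\Phi(\lambda_aq_a)$ has nonempty convex values in $\mathcal M$. Its graph is closed, because (3.3) is preserved when $a$ converges in $L^1_{\rm loc}$ and $\theta$ converges in $L^1$. Proposition 1(d) and the Kakutani–Fan fixed point theorem [6] give $a\in\Phi(\lambda_aq_a)$. For this field, $\operatorname{curl}a=\omega$ and
$$a_\#\big(g(a)(\lambda_aq_a+\omega^2/4)\,dx\big)=g\,dx|_C .$$
Both $g(a)(\lambda_aq_a+\omega^2/4)$ and $g(a)(q_a+\omega^2/4)=\rho$ have integral $m$. Hence $\lambda_a=1$, and $a_\#\mu=g\,dx|_C$.

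(ii) Next, let $\mu=\rho\,dx$ with $\rho>0$ a.e., and let $\nu$ be general. For mollifiers $\eta_k$ with small shrinking supports, apply (i) to
$$g_k=\Big(1-\frac1k\Big)\,g*\eta_k+\frac m{k|C|}\quad\text{on }C .$$
A subsequence of the resulting fields converges a.e. to some $a\in\mathcal M$. Then $\operatorname{curl}a=\omega$ and $a_\#\mu=\nu$. Since $\rho>0$, we have $a(x)\in\operatorname{supp}\nu$ a.e.

(iii) In general, put $\mu_0=\mu-\frac14\omega^2dx$, and let $\rho_*$ be a positive probability density. Apply (ii) to
$$\rho_k=\Big(1-\frac1k\Big)\Big(\frac{\omega^2}4+\mu_0*\eta_k\Big)+\frac mk\,\rho_*,\qquad \omega_k=\Big(1-\frac1k\Big)^{1/2}\omega .$$
Along a subsequence, the resulting fields $a_k$ converge a.e. to some $a\in\mathcal M$, and the couplings $(I,a_k)_\#(\rho_k\,dx)$ converge weakly to a coupling $\pi$ of $\mu$ and $\nu$. Again $\operatorname{curl}a=\omega$ and $a(x)\in\operatorname{supp}\nu$ a.e.

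Every $(x,\xi)\in\operatorname{supp}\pi$ is a limit of points of the graphs of $T_{a_k}$. Therefore $\langle\xi-a(y),x-y\rangle\ge0$ for a.e. $y$. By Proposition 1(e), $\xi\in T_a(x)$. □

Uniqueness holds in every dimension, and the first marginal may be singular.

**Theorem 2.** *Let $T_0,T_1$ be maximal monotone operators in $\mathbb R^n$ with the same convex domain. Suppose that there is a locally Lipschitz $\psi:\mathbb R^n\to\mathbb R$ with $\partial\psi\subset T_1-T_0$ on this domain. Let $\mu,\nu$ be probability measures with $\nu\ll dx$. If $\pi_i$ is a coupling of $\mu$ and $\nu$ carried by $T_i$ for $i=0,1$, then $\pi_0=\pi_1$.*

*Proof.* Let $\Omega_i$ be the interior of the range of $T_i$, and let $s_i$ be a Borel selection of $T_i^{-1}$ on $\Omega_i$. By Proposition 1, $\nu(\Omega_i)=1$ and $\pi_i=(s_i,I)_\#\nu$. We must show that $e=s_1-s_0$ vanishes $\nu$-a.e.

Let $\xi\in T_1(x_1)$ and $\eta\in T_0(x_0)$, with $x_0\ne x_1$. By the mean value theorem,
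$$\psi(x_1)-\psi(x_0)=\langle p_1-p_0,x_1-x_0\rangle,$$
where $p_i\in T_i(z)$ and $z$ lies in the open segment from $x_0$ to $x_1$. Monotonicity gives $\langle p_1-\xi,x_1-x_0\rangle\le0$ and $\langle p_0-\eta,x_1-x_0\rangle\ge0$. Hence, with $\Psi_i=\psi\circ s_i$,
$$\Theta(\xi,\eta):=\langle\xi-\eta,s_1(\xi)-s_0(\eta)\rangle-\Psi_1(\xi)+\Psi_0(\eta)\ge0\quad\text{on }\Omega_1\times\Omega_0 . \tag{3.4}$$

We shall use twice the following fact: if two real random variables have the same law and one is a.s. at most the other, they are a.s. equal. To see this, compare the expectations of their arctangents.

By (3.4), $\Psi_1\le\Psi_0$ on $\Omega_0\cap\Omega_1$. Under $\nu$, both functions have law $\psi_\#\mu$, so they agree $\nu$-a.e. At each point where $s_i$ is differentiable, the difference quotients of $\Psi_i$ are locally bounded. By Stepanov's theorem [8], $\Psi_i$ is differentiable a.e. in $\Omega_i$.

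Choose a Borel set $Z\subset\Omega_0\cap\Omega_1$ with $\nu(Z)=1$, on which $\Psi_0=\Psi_1$ and all of $s_0,s_1,\Psi_0,\Psi_1$ are differentiable. For $\xi\in Z$, the function $\Theta$ attains its minimum $0$ at $(\xi,\xi)$. Differentiating in each variable gives
$$\nabla\Psi_0=\nabla\Psi_1=e\quad\text{on }Z . \tag{3.5}$$

Since $(s_0)_\#\nu=(s_1)_\#\nu$, the gluing lemma [22] provides random points $\xi,\eta\in Z$, each with law $\nu$, such that $s_1(\xi)=s_0(\eta)$ a.s. Then $\Theta(\xi,\eta)=0$. Differentiating at this minimum and using (3.5), we find
$$e(\xi)=\nabla s_1(\xi)^T(\xi-\eta),\qquad e(\eta)=\nabla s_0(\eta)^T(\xi-\eta). \tag{3.6}$$
As $s_1$ is monotone, the first identity gives $\langle e(\xi),\xi-\eta\rangle\ge0$.

As $s_0$ is monotone, the function $Q(z)=\langle s_0(z)-s_0(\xi),z-\xi\rangle$ is nonnegative on $\Omega_0$. But $Q(\eta)=\langle e(\xi),\eta-\xi\rangle\le0$. Thus $\eta$ minimizes $Q$, and
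$$0=\nabla Q(\eta)=\nabla s_0(\eta)^T(\eta-\xi)+e(\xi).$$
By the second identity in (3.6), $e(\eta)=e(\xi)$. Consequently $s_1(\eta)=s_1(\xi)+e(\xi)$, and
$$\langle s_1(\eta),e(\eta)\rangle=\langle s_1(\xi),e(\xi)\rangle+|e(\xi)|^2 .$$
The two scalar products have the same law. Hence $e(\xi)=0$ a.s. □

## 4. CONTROL BY THE SUPERPOTENTIAL

We return to inequality (2.3), and begin with the identification of $J$.

**Theorem 3.** *Assume $(H_K),(H_A),(H_f)$, with $n$ arbitrary. Let $\nu\ll dx$ be a probability measure, and let $J_0,J_1$ be admissible with $(S_{J_0})_\#\nu=(S_{J_1})_\#\nu=\mu$. Then $S_{J_0}=S_{J_1}$ $\nu$-a.e. If $\operatorname{supp}\mu=K$, then $J_1-J_0$ is constant on $K$.*

*Proof.* On $K$ we have $\partial(J_1-J_0)\subset\partial J_1-\partial J_0\subset T_{J_1}-T_{J_0}$. The first assertion follows from Lemma 2 and Theorem 2.

If $\operatorname{supp}\mu=K$, it follows that $T_{J_0}(u)\cap T_{J_1}(u)\ne\varnothing$ for a dense set of $u\in K$. By Proposition 1(a), this holds for every $u\in\operatorname{int}K$. At almost every such point, $T_{J_i}(u)$ is the single vector $F(u)+\nabla J_i(u)$. Hence $\nabla J_0=\nabla J_1$ a.e. on $K$. □

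For existence we take $n=2$ and $\omega=\operatorname{curl}F$, and add one hypothesis.

$(H_f')$: for every $u$, the function $f(u,\cdot)$ is differentiable at $u$.

Under $(H_f')$, the operator $F$ is single-valued and continuous.

**Lemma 5.** *Assume $n=2$ and $(H_K),(H_A),(H_f),(H_f')$. Let $a$ be a monotone field on $\mathbb R^2$ with $\operatorname{curl}a=\omega$ in $\operatorname{int}K$. Then there is an admissible $J$ with $T_J=T_a+N_K$.*

*Proof.* The map $H=T_a-F$ is upper semicontinuous with compact convex values. The field $a-F$ is bounded and curl free in $\operatorname{int}K$, so it is the gradient of a Lipschitz function $J_0$ on $K$. Let $\ell$ be its Lipschitz constant, let $\Lambda>\ell$, and extend $J_0$ by
$$J(z)=\min_{y\in K}\big(J_0(y)+\Lambda|z-y|\big).$$

Suppose that $J$ is differentiable at $z\notin K$, and let $y$ be a minimizer. Then $p=\nabla J(z)=\Lambda(z-y)/|z-y|$. For $v\in K$, the minimality of $y$ and the upper semicontinuity of $H$ give
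$$\langle p,v-y\rangle\le\limsup_{t\downarrow0}\frac{J_0(y+t(v-y))-J_0(y)}t\le h_{H(y)}(v-y).$$
This means that $p\in H(y)+N_K(y)$. Moreover, $(\Lambda-\ell)|y-u|\le2\Lambda|z-u|$ for $u\in K$, so $y\to u$ as $z\to u$.

In $\operatorname{int}K$ we have $\nabla J\in H$ a.e. The map $H+N_K$ has convex values and a closed graph. The gradient formula therefore yields $\partial J\subset H+N_K$ on $K$. Thus $T_J\subset T_a+N_K$, and the latter operator is monotone. So $J$ is admissible, and equality holds because $T_J$ is maximal by Lemma 2. □

**Theorem 4.** *Assume $n=2$ and $(H_K),(H_A),(H_f),(H_f')$. Let $\nu\le L\,dx$ be a compactly supported probability measure. Let $\mu$ be a probability measure on $K$ with $\mu\ge\frac L4\omega^2dx$ on $K$. Then there is an admissible $J$ such that*
$$(S_J)_\#\nu=\mu,\qquad S_J(\operatorname{supp}\nu)=K .$$

*Proof.* Apply Theorem 1 to the function equal to $\omega$ on $K$ and to $0$ elsewhere. Then apply Lemma 5 to the resulting field $a$. Since $\mu(K)=1$, the coupling carried by $T_a$ is also carried by $T_J$. As $S_J$ is single-valued $\nu$-a.e., we obtain $(S_J)_\#\nu=\mu$.

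Finally, $a$ takes values in the compact set $\operatorname{supp}\nu$ a.e., and $T_a$ has a closed graph. So $T_a(u)$ meets $\operatorname{supp}\nu$ for every $u\in K$. □

For uniform loads the condition is exact.

**Theorem 5.** *Assume $n=2$ and $(H_K),(H_A),(H_f),(H_f')$. Let $U\subset\mathbb R^2$ be compact with $|U|>0$, and let $\mu$ be a probability measure on $K$. There is an admissible $J$ with $S_J(U)=K$ and $(S_J)_\#\nu_U=\mu$ if and only if*
$$\mu\ge\frac{\omega^2}{4|U|}\,dx\quad\text{on }K. \tag{4.1}$$
*The map $S_J$ is then unique a.e. on $U$. If $\operatorname{supp}\mu=K$, the requirement $S_J(U)=K$ may be omitted, and $J$ is unique on $K$ up to a constant.*

*Proof.* Sufficiency is Theorem 4 with $L=1/|U|$, and uniqueness is Theorem 3.

For necessity, apply Lemma 1 to $T_J$, whose field on $\operatorname{int}K$ is $a=F+\nabla J$ and has curl $\omega$. Since $S_J(U)=K$, we have $a(u)\in U$ wherever $T_J(u)$ is a singleton. Let $Z\subset\operatorname{int}K$ be a Borel set and put $Y=a(Z\cap D_+)$. Then $Y\subset U$ and $S_J(Y)\subset Z$. By (2.2),
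$$\mu(Z)\ge\nu_U(Y)=\frac{|Y|}{|U|}\ge\frac1{4|U|}\int_Z\omega^2\,dx .$$

Lastly, $S_J(U)$ is compact and has full $\mu$-measure. It therefore equals $K$ whenever $\operatorname{supp}\mu=K$. □

## 5. COROLLARIES

In Corollaries 1 and 2 we assume $n=2$ and $(H_K),(H_A),(H_f),(H_f')$.

**Corollary 1.** *Let $U\subset\mathbb R^2$ be nonempty and compact. There is an admissible $J$ with $S_J(U)=K$ if and only if*
$$\int_K\omega^2\,dx\le4|U|. \tag{5.1}$$

*Proof.* Necessity follows from (2.2), since $F+\nabla J$ takes values in $U$ a.e. on $K$. If (5.1) holds and $|U|>0$, some probability measure satisfies (4.1), and Theorem 5 applies. If $|U|=0$, then $\omega=0$ on $K$, and we apply Lemma 5 to a constant field with value in $U$. □

For example, if $Au=\kappa Ru$ and $f=0$, condition (5.1) reads $|U|\ge\kappa^2|K|$, whatever the shapes of $U$ and $K$. We can also solve an optimal control problem in which the control is the superpotential.

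**Corollary 2.** *Let $U$ be compact with $|U|>0$, suppose that (5.1) holds, and let $c:K\to\mathbb R$ be continuous. Among all admissible $J$ with $S_J(U)=K$, the expected cost $\int c(S_J(w))\,d\nu_U(w)$ has the minimum value*
$$\frac1{4|U|}\int_Kc\,\omega^2\,dx+\Big(1-\frac1{4|U|}\int_K\omega^2\,dx\Big)\min_Kc .$$

*Proof.* By Theorem 5, we are minimizing $\int c\,d\mu$ under (4.1). The mass left free by (4.1) is placed at a minimizer of $c$. □

The next statement does not refer to the inequality. In part (b), the curl $\omega=0$ corresponds to Brenier's map.

**Corollary 3.** *Let $U\subset\mathbb R^2$ be nonempty and compact.*

(a) *A function $\omega\in L^2(\mathbb R^2)$ is the curl of a monotone field $a:\mathbb R^2\to U$ if and only if $\int\omega^2dx\le4|U|$.*

(b) *Let $|U|>0$, and let $\mu=\rho\,dx$ be a probability measure. Consider the monotone fields $a:\mathbb R^2\to U$ with $a_\#\mu=\nu_U$, identified when they agree $\mu$-a.e. The curl is a bijection from this set onto*
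$$\{\omega\in L^2(\mathbb R^2):\ \omega^2\le4|U|\rho\ \text{ a.e.}\}.$$

*Proof.* In (a), necessity is (2.2). Sufficiency follows from Theorem 1 if $|U|>0$, and from a constant field otherwise.

In (b), the necessity argument of Theorem 5, applied to $T_a$, gives $(\operatorname{curl}a)^2\le4|U|\rho$. In particular, the curl vanishes a.e. on $\{\rho=0\}$. Two fields that agree $\mu$-a.e. have the same derivative a.e. on $\{\rho>0\}$, so they have the same curl. Thus the map is well defined, and it is onto by Theorem 1.

If $a_0$ and $a_1$ have the same curl, then $a_1-a_0=\nabla\psi$ with $\psi$ Lipschitz. The gradient formula gives $\partial\psi\subset T_{a_1}-T_{a_0}$. By Theorem 2, $a_0=a_1$ $\mu$-a.e. □

Two examples show that the restrictions in Corollary 1 are needed.

*Remark 1.* Hypothesis $(H_f')$ cannot be dropped. Let $K$ be the unit disc, $A=0$ and $f(u,v)=|v|-|u|$, so that $\omega=0$. Suppose that $U$ is convex and compact, $J$ is admissible and $S_J(U)=K$. Then $T_J$ has values in $U$ a.e. near $0$, and monotonicity forces $T_J(0)\subset U$. But $T_J(0)$ contains a disc of radius one. Hence $|U|\ge\pi$, although (5.1) imposes no restriction.

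*Remark 2.* In dimension three, the volume of $U$ does not decide whether all states can be reached. Let $K=[0,1]^3$, $Au=(-u_2,u_1,0)$ and $f=0$. The null set $U=A(K)$ reaches all of $K$ with $J=0$. On the other hand, no admissible $J$ works for $U=[0,\frac12]^2\times[0,t]$, however large $t$ is. Indeed, on almost every horizontal section of $K$, the first two components of $A+\nabla J$ would form a monotone field on the unit square with curl $2$ and values in $[0,\frac12]^2$. This contradicts (2.2). We do not determine which laws can be obtained when $n\ge3$.
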